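# No Prior on Halfspaces Lets One Random Consistent Hypothesis Learn with Polynomially Many Equivalence Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact learning of halfspaces over $\{0,1,\ldots,n-1\}^d$ from equivalence queries with adversarial counterexamples. The learner fixes a distribution on halfspaces, its *prior*. In each trial it asks a halfspace drawn from the prior, conditioned on consistency with the counterexamples. Earlier bounds for this strategy concern the uniform distribution on the weights and leave an exponential gap.

We first show that for $n\ge 2^{Cd}$, where $C$ is an absolute constant, the best expected query complexity over *all* priors is $\Theta(2^d d^2\log n)$. The uniform distribution attains it. The lower bound also holds for every learner that asks the first consistent halfspace in a fixed order, such as a shortest consistent halfspace in any encoding. For every $n\ge2$, including the Boolean cube, all these learners need $2^{\Omega(\sqrt d)}$ queries.

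We then allow $k$ random consistent halfspaces in each trial, combined by any rule that respects unanimity. Suppose the prior gives every halfspace probability at least $e^{-L}$, where $L\ge d$, and the teacher may supply examples before the first query. Then $\Omega(k^{-2})\,2^{\Omega(d/(k\log^2L))}$ queries are needed. With the uniform distribution, $2^{O(d/k)}d^2\log(nd)$ queries suffice.

# 1 Introduction

Let $[n]=\{0,1,\ldots,n-1\}$, and let $\mathrm{HS}_n^d$ be the class of functions

$$f_{w,\theta}(x)=[\,w^Tx\ge\theta\,],\qquad x\in[n]^d,$$

where $w\in\mathbb R^d$ and $\theta\in\mathbb R$. A learner has to identify an unknown member of this class by proposing hypotheses and receiving counterexamples.

Wattad [W06] asked how much randomness helps in this task. An arbitrary consistent halfspace is a bad hypothesis. The majority of $\tilde O(d)$ uniform random consistent halfspaces is a good one. A single uniform random consistent halfspace lies in between, and its query complexity is exponential in $d$.

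The last fact could be a defect of the uniform distribution. A uniform point of a convex body lies near the boundary, so a small cut removes it. Another distribution might prefer central points at every scale. In dimension one this works: the simplest dyadic number in an interval gives binary search.

We show that no distribution on halfspaces and no notion of simplicity repairs the defect. When $n\ge2^{Cd}$, none improves on the uniform distribution by more than an absolute constant factor. The best query complexity is then $\Theta(2^dd^2\log n)$, against $\Theta(d^2\log n)$ for unrestricted learners. We also determine, up to logarithmic factors in the exponent, what $k$ calls in each trial can achieve. That lower bound assumes a prior without extremely small probabilities and a teacher that may supply initial examples.

Section 2 compares old and new results. Section 3 treats one call in each trial, and Section 4 treats many calls. Section 5 lists open problems.

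## 1.1 Preliminaries

We write $|\cdot|$ for the Euclidean norm and $B$ for the closed unit ball. The logarithm $\log$ is to base 2. The letters $c$ and $C$ denote positive absolute constants. An *example* is a point of $[n]^d$ with a label. It *spares* the halfspaces that agree with it and *eliminates* the others.

We use three known results.

**Lemma 1.** ([MT94], [W06]) *Every $f\in\mathrm{HS}_n^d$ has a representation whose weights and threshold are integers of absolute value at most $(nd)^{O(d)}$.*

**Lemma 2.** ([B93]) *Let $\Lambda\subset\mathbb R^d$ be a lattice of full rank, and let $\lambda$ be the length of a shortest nonzero vector of its dual. Every point of $\mathbb R^d$ is within $d/(2\lambda)$ of $\Lambda$.*

**Lemma 3.** ([P73], [BM11]) *Convolutions of log-concave densities are log-concave. If $Z\in\mathbb R^D$ has a log-concave density $\phi$, then $t\mapsto\Pr[u^TZ\ge t]$ is log-concave for every $u\neq0$, and*

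$$E\ln\big(\|\phi\|_\infty/\phi(Z)\big)\le D.$$

## 1.2 Learning Models and Definitions

In the *exact learning model* [A88], a teacher holds a target $f\in\mathrm{HS}_n^d$. In each trial the learner asks an equivalence query with a hypothesis $h$. Unless $h=f$, the teacher returns an example that agrees with $f$ and not with $h$. The *query complexity* of a learner is the maximum, over targets and teachers, of its expected number of queries.

A *prior* is a distribution $\pi$ on $\mathrm{HS}_n^d$. We assume that every halfspace has positive probability, since otherwise some target is never found. The prior has *length at most $L$* if $\pi(f)\ge e^{-L}$ for all $f$. We always take $L\ge d$. A *call* returns a halfspace drawn from $\pi$, conditioned on consistency with all examples received so far.

The two oracles of [W06] are special cases.

- The $\mathrm{RCH}_C$-oracle uses the uniform prior on $\mathrm{HS}_n^d$. Its length is $O(d^2\log n)$.
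- The RCH-oracle draws $(w,\theta)$ uniformly from a cube $[-A,A]^{d+1}$, where $A=(nd)^{O(d)}$ exceeds the bound of Lemma 1 by at least 1. Its length is $O(d^2\log(nd))$. Indeed, after lowering an integer threshold by $1/2$, we may move every coefficient by $1/(4dn)$ without changing the function.

We consider three kinds of learners.

- A *one-call learner* makes one call in each trial and asks the result.
- An *enumeration learner* [G67] fixes a total order on $\mathrm{HS}_n^d$, possibly at random, and always asks the first consistent halfspace. Minimizing description length or total integer weight, with fixed tie-breaking, is of this kind.
- A *$k$-call learner* makes $k$ independent calls in each trial. It asks any Boolean function that agrees with the $k$ results at every point where they are unanimous. Majority votes and convex combinations of the coefficients qualify.

A teacher has a *warm start* if it may give any set of correctly labelled examples before the first query. These examples are not counted. We use warm starts only in Section 4.

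**Lemma 4.** *Give each halfspace $h$ an independent exponential clock of rate $\pi(h)$, and order the halfspaces by their clocks. Against every teacher, the queries of this enumeration learner have the same distribution as those of the one-call learner with prior $\pi$.*

**Proof.** Condition on the queries so far, their clocks and the teacher's answers. A halfspace that is still consistent was consistent in every earlier trial and was never asked. All that is known about its clock is that it exceeds the clock of the last query. By memorylessness, the remaining times are independent exponentials with the original rates. So the next query is drawn from $\pi$ conditioned on consistency. □

# 2 Old and New Results

The Halving algorithm [A88, L88] learns $\mathrm{HS}_n^d$ with $O(d^2\log n)$ queries, and $\Omega(d^2\log n)$ are necessary [MT94]. Maass and Turán [MT94] achieve $O(d^2\log(nd))$ queries with hypotheses that are halfspaces. Averaging $O(d)$ uniform random consistent points gives the same bound [BV04]. So asking only halfspaces is not an obstacle in itself.

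One random consistent hypothesis suffices when the examples do not depend on the learner's random choices [M91]. Randomized learners also do well against teachers that treat the target and the hypothesis symmetrically [BLMMN26]. For the unrestricted teacher, [W06] gives the one-call learner with the RCH-oracle the bounds

$$\Omega(1.19^d+d^2\log n)\qquad\text{and}\qquad 4^d\,\mathrm{poly}(d)\log n.$$

It also argues that $\Omega(\sqrt d)$ calls in each trial are needed, and shows that $\tilde O(d)$ suffice. Its lower bounds are argued for the uniform distribution on a ball, with a teacher that can cut along any hyperplane.

The expected depth of a random point is studied for general log-concave measures in [BGP24]. An arbitrary prior has no such convexity. Poland and Hutter [PH05] exhibit a class and a prior for which minimum description length is exponentially worse than Bayesian mixing. Here the class is given, and the learner may choose the best prior for it.

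Our results are as follows. The one-call lower bounds without a length restriction also hold for all enumeration learners. In every lower bound the counterexamples are points of the grid.

| Learner | Assumptions | Queries | Theorem |
|---|---|---|---|
| One call, any prior | $d\ge2$, $n\ge2^{Cd}$ | $\Omega(2^dd^2\log n)$ | 5 |
| One call, RCH-oracle | $n\ge2$ | $O(2^dd^2\log(nd))$ | 6 |
| One call, any prior | $n\ge 2$ | $2^{\Omega(\sqrt d)}$ | 7 |
| One call, length at most $L$ | $n\ge2$ | $2^{\Omega(d/\log L)}$ | 7 |
| $k$ calls, length at most $L$ | $n\ge2$, warm start | $\Omega(k^{-2})\,2^{\Omega(d/(k\log^2L))}$ | 14 |
| $k$ calls, RCH-oracle | $n\ge2$, with or without warm start | $2^{O(d/k)}d^2\log(nd)$ | 15 |

The main new step is the following. View the halfspaces as points $y_1,y_2,\ldots$, listed in the learner's order. As in [W06], the teacher answers a query $y$ with the cut through $y$ perpendicular to $y-v$, where $v$ is the target. Suppose $z$ is closer to $y_i$ than to every earlier point, and let $v=2z-y_i$. Then no earlier cut removes $y_i$, so the learner must ask it.

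The map $z\mapsto2z-y_i$ multiplies volume by $2^d$. Hence, on average over the target, every improvement of the nearest point costs $2^d$ queries, whatever the order is. The condition on $y_i$ is the empty-ball condition of the Gabriel graph [GS69], whose mean degree on random points is known to tend to $2^d$ [D88]. We use it for arbitrary sequences, and we show that the nearest point must improve often.

The upper bounds use the classical symmetric region $K\cap(2y-K)$ of Macbeath [M52], whose mean volume was computed by Stein [S56].

# 3 Learning with One Random Consistent Hypothesis

In this section we prove three theorems.

**Theorem 5.** *There is a constant $C$ such that for $d\ge2$ and $n\ge2^{Cd}$, every enumeration learner and every one-call learner for $\mathrm{HS}_n^d$ has query complexity at least*

$$\frac{1}{416}\,2^dd^2\log n .$$

**Theorem 6.** *For all $n\ge2$, the one-call learner with the RCH-oracle has query complexity $O(2^dd^2\log(nd))$.*

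**Theorem 7.** *For all $n\ge2$, every enumeration learner and every one-call learner for $\mathrm{HS}_n^d$ has query complexity at least $c\,2^{c\sqrt d}$. A one-call learner whose prior has length at most $L$ has query complexity at least $c\,2^{cd/\log L}$.*

In particular, on the Boolean cube both oracles of [W06] need $2^{\Omega(d/\log d)}$ queries when called once in each trial.

Our teachers are randomized, and their coins determine the target. The coins are independent of the learner's, so a lower bound on the average also holds for some fixed target and teacher.

## 3.1 Charts of the Dual Domain

The teacher cannot cut along every hyperplane of the coefficient space. The next definition describes the cuts it needs.

**Definition 1.** A *chart* of dimension $m$ and accuracy $\gamma$ consists of a set of examples, called the *frame*, and an assignment of *coordinates*. Each halfspace consistent with the frame receives one or more nonzero coordinate vectors $(p,p_0)\in\mathbb R^m\times\{-1,0,1\}$. The other halfspaces receive none. We require:

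1. For every $p\in\mathbb R^m$, some halfspace $f_p$ has coordinates $(p,1)$.
2. For every unit vector $u$ and every $t\in[-4,4]$, there is an example $e(u,t)$ with the following property. A halfspace with coordinates $(p,p_0)$ is spared if $tp_0-u^Tp>\gamma(|p|+|p_0|)$, and is eliminated if $tp_0-u^Tp<-\gamma(|p|+|p_0|)$.

A halfspace $h$ is *near* if it has coordinates $(p,1)$ with $|p|\le3$. We fix one such $p$ and call it the *position* $y(h)$. For such coordinates, $e(u,t)$ imposes the constraint $u^Tp\le t$ with error at most $4\gamma$. The other halfspaces are *far*. The *outer examples* are the frame together with all the examples $e(u,5/2)$.

**Lemma 8.** *Let $s\le1$ and $\gamma\le s/40$.*

1. *Every far halfspace is eliminated by an outer example. No outer example eliminates a halfspace with coordinates $(p,1)$, $|p|\le2$.*
2. *If $|z|\le3$, then $|y(f_z)-z|\le8\gamma$.*
3. *Let $|y|,|p|\le3$. The example $e(u,u^Ty-s/4)$ eliminates a halfspace with coordinates $(p,1)$ if $u^T(y-p)\le s/8$. It spares it if $u^T(y-p)\ge s/2$.*

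**Proof.** A far halfspace that is consistent with the frame has coordinates with $|p|>3p_0$. Then

$$|p|-\tfrac52p_0\ge\tfrac18(|p|+|p_0|).$$

So $e(p/|p|,5/2)$ eliminates it, where any direction may be used if $p=0$. The second claim of part 1 follows from $1/2>3\gamma$.

If part 2 failed, the example bisecting the segment from $z$ to $y(f_z)$ would both spare and eliminate $f_z$. Part 3 follows from $4\gamma\le s/10$. □

## 3.2 One Phase

Fix $s\le 1$ and a chart with $\gamma\le s/40$. Assume that all $f_p$ with $|p|\le2$ are consistent with the examples given so far. The teacher runs the following procedure.

> **Phase**
> 1. Choose $v$ uniformly from $B\subset\mathbb R^m$.
> 2. Receive a query $h$.
> 3. If $h$ is far, return an outer example that eliminates it and go to 2.
> 4. Let $y=y(h)$. If $|y-v|<s$, end the phase and leave the query pending.
> 5. Let $u=(y-v)/|y-v|$. Return $e(u,u^Ty-s/4)$ and go to 2.
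>
> Figure 1: One phase of the teacher.

By Lemma 8, every answer eliminates the query and spares all $f_p$ with $|p-v|\le s/2$. The phase ends at the latest when $f_v$ is asked. Let $Q(v)$ be the number of near queries in the phase, including the last one.

Fix the learner's order. Let $h_1,\ldots,h_N$ be the near halfspaces that are consistent when the phase begins, listed in this order. Put $y_i=y(h_i)$ and

$$r_i(z)=|z-y_i|,\qquad D_i(z)=\min_{j<i}r_j(z),\qquad D_1(z)=\infty .$$

Call $i$ a *record* for $z$ if $r_i(z)<D_i(z)$. Let $M(z)$ be the number of records for $z$.

**Lemma 9.** *Let $R=1/(6m)$, let $s\le\rho<R$, and put $\delta=s/\rho$. For $v$ uniform in $B$,*

$$\frac12\ln\frac R\rho\ \le\ \Big(\frac2m+\delta\Big)2^{-m}\,E[Q(v)]+\delta\,E\big[\min\{2Q(v),M(v)\}\big].$$

**Proof.** Write $u_j=(y_j-v)/|y_j-v|$. Lemma 8 gives the following rule.

> $(*)$ If $y_i\in B$, then $h_i$ is asked unless, for some $j<i$, the query $h_j$ is asked and either $|y_j-v|<s$ or $u_j^T(y_j-y_i)<s$.

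Let $\psi(r)$ be the natural logarithm of the point of $[\rho,R]$ nearest to $r$, with $\psi(\infty)=\ln R$. This function is nondecreasing and $(1/\rho)$-Lipschitz. It also satisfies $\psi(b)-\psi(a)\le\ln(b/a)$ for $b\ge a$. Define

$$\Delta_i(z)=\psi(D_i(z))-\psi(D_{i+1}(z)).$$

By Lemma 8(2), every $z\in B$ is within $\rho$ of some $y_i$. Therefore

$$\sum_i\Delta_i(z)=\ln(R/\rho).\tag{3.1}$$

Let $B'=(1-3R)B$, so that $\mathrm{Vol}(B')\ge\mathrm{Vol}(B)/2$. Let $I=\{i:|y_i|\le1-2R\}$. If $z\in B'$ and $\Delta_i(z)>0$, then $i$ is a record for $z$, $r_i(z)<R$, $D_i(z)>\rho$ and $i\in I$.

We split the terms of (3.1) according to whether $z$ belongs to

$$W_i=\{z:\ r_i(z)\le R,\ \ D_i(z)-r_i(z)\ge s\}.$$

*The doubled cells force queries.* Let $i\in I$, $z\in W_i$ and $v=2z-y_i$. Then $v\in B$. For $j<i$ we have $y_j-v=(y_j-z)+(y_i-z)$. With all distances measured from $z$, this gives

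$$s\le r_j-r_i\le|y_j-v|\le r_j+r_i$$

and

$$u_j^T(y_j-y_i)=\frac{r_j^2-r_i^2}{|y_j-v|}\ge r_j-r_i\ge s .$$

By $(*)$, the query $h_i$ is asked. The set $2W_i-y_i$ has volume $2^m\mathrm{Vol}(W_i)$, so

$$2^m\sum_{i\in I}\mathrm{Vol}(W_i)\le\int_BQ(v)\,dv.\tag{3.2}$$

*A cell makes little progress on average.* Consider a ray from $y_i$, and let $r$ be the distance along it. Since $D_i$ is 1-Lipschitz, $D_i-r$ is nonincreasing on the ray. So $W_i$ meets the ray in a segment $0\le r\le r^*$, or not at all.

If $r^*=R$, then $\Delta_i\le\ln(r^*/r)$ on the segment. If $r^*<R$, then $D_i=r^*+s$ at its end. Hence $D_i\le2r^*-r+s$ on the segment, and

$$\Delta_i\le\delta+\ln\frac{2r^*-r}{r}\le\delta+2\ln\frac{r^*}{r}.$$

The mean of $\ln(r^*/r)$ on $[0,r^*]$ with weight $r^{m-1}$ is $1/m$. Integration in polar coordinates gives

$$\int_{W_i}\Delta_i(z)\,dz\le\Big(\frac2m+\delta\Big)\mathrm{Vol}(W_i).\tag{3.3}$$

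*Small steps.* Fix $z\in B'$, and consider the indices $i$ with $\Delta_i(z)>0$ and $z\notin W_i$. Their intervals $(r_i(z),D_i(z))$ are disjoint, and each is shorter than $s$. The total length is therefore at most $sM(z)$.

The total length is also at most $2sQ(z)$. To see this, run the phase with $v=z$. For such an $i$, every $j<i$ has $r_j\ge D_i>\rho\ge s$ and so does not end the phase. By $(*)$, either $h_i$ is asked, or some asked $h_j$ with $j<i$ satisfies

$$s>u_j^T(y_j-y_i)\ge r_j-r_i\ge0 .$$

In both cases $(r_i,D_i)\subset(r_j-s,r_j+s)$ for an asked $h_j$, which proves the bound.

Since $\psi$ is $(1/\rho)$-Lipschitz, these indices contribute at most $\delta\min\{2Q(z),M(z)\}$ to (3.1). Now integrate (3.1) over $B'$, apply (3.2) and (3.3), and divide by $\mathrm{Vol}(B)$. □

**Corollary 10.** *Let $m\ge2$.*

1. *If $s=2^{-12m}$, then $E[Q]\ge m^22^m/3$ for every order.*
2. *Let $L\ge m$ and $s=1/(140mL)$, and let the examples preceding the phase be fixed in advance. Then $E[Q]\ge m2^m/12$ for every one-call learner whose prior has length at most $L$.*

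**Proof.** For part 1 take $\rho=2^{-6m}$. Then $\delta\le2^{-m}/(3m)$ and $\ln(R/\rho)\ge\ln8^m\ge2m$. Lemma 9 gives $m\le(3/m)2^{-m}E[Q]$.

For part 2 use the random order of Lemma 4. Fix $z$, sort the consistent near halfspaces by the distance of their positions from $z$, and let $\pi_1,\pi_2,\ldots$ be their prior probabilities. The $j$th is a record only if its clock is the smallest of the first $j$. Hence

$$E[M(z)]\le\sum_j\frac{\pi_j}{\pi_1+\cdots+\pi_j}\le1+\ln\frac1{\pi_1}\le1+L .$$

Take $\rho=R/e$, so that $\delta\le1/(8L)$. Averaging Lemma 9 over the order gives $1/2\le(3/m)2^{-m}E[Q]+1/4$. □

## 3.3 The Lower Bound for Large Grids

We construct charts of dimension $d$ at many scales. Put

$$s=2^{-12d},\qquad\gamma=s/40,\qquad H=\sqrt n .$$

Translate the grid so that it contains all integer points whose coordinates have absolute value at most $n/2-1$. Write $x=(x',x_d)$.

For a center $(a,b)\in\mathbb R^{d-1}\times\mathbb R$ and a scale $0<\sigma\le1$, let

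$$\xi(x)=\frac{x'}H,\qquad\tau(x)=\frac{a^Tx'+b-x_d}{\sigma H}.$$

Every nonzero affine function of $x$ is a positive multiple of

$$p'^T\xi(x)+p_d+p_0\tau(x)$$

for some $p=(p',p_d)$ and $p_0\in\{-1,0,1\}$. We give the coordinates $(p,p_0)$ to the halfspace on which this function is nonnegative. The frame is empty. In particular,

$$f_p(x)=\big[(a+\sigma p')^Tx'+b+\sigma Hp_d\ge x_d\big].\tag{3.4}$$

The points $(\xi(x),\tau(x))$, $x\in\mathbb Z^d$, form a translate of a lattice $\Lambda$ that depends on $a$ and $\sigma$. Call $(a,\sigma)$ *good* if every point of $\mathbb R^d$ is within $\gamma/2$ of $\Lambda$.

**Lemma 11.** *Let $n\ge2^{Cd}$ with $C$ sufficiently large.*

1. *If $(a,\sigma)$ is good, $|a|\le\sqrt d+2$ and $|b|\le2H$, then these coordinates form a chart of accuracy $\gamma$.*
2. *If $a$ is uniform modulo $\mathbb Z^{d-1}$ and $\sigma\ge n^{-d/4}$, then $(a,\sigma)$ is good with probability at least $1/2$.*

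**Proof.** Given $u=(u',u_d)$ and $t$, choose $\kappa$ with $\gamma/2\le|\kappa|\le1$ and $|\kappa+u_d|\le\gamma/2$. Choose $x\in\mathbb Z^d$ such that $(\xi(x),\tau(x))$ is within $\gamma/2$ of $(-u'/\kappa,\,t/\kappa)$. Then

$$\Big|\kappa\big(p'^T\xi(x)+p_d+p_0\tau(x)\big)-(tp_0-u^Tp)\Big|\le\gamma(|p|+|p_0|).$$

So $e(u,t)$ can be the point $x$, labelled 1 if $\kappa>0$ and 0 otherwise.

It remains to check that $x$ is in the grid. We have $|(\xi(x),\tau(x))|\le10/\gamma$. Thus every coordinate of $x$ has absolute value at most $10(\sqrt d+4)H/\gamma$, which is at most $n/2-1$ for large $C$. This proves part 1.

The dual of $\Lambda$ is

$$\{(H(g-ja),\ \sigma Hj):\ g\in\mathbb Z^{d-1},\ j\in\mathbb Z\}.$$

Put $\eta=d/(\gamma H)$. For large $C$ we have $2\eta\le n^{-1/4}$. If $(a,\sigma)$ is not good, Lemma 2 gives a nonzero pair $(g,j)$ with $|g-ja|<\eta$ and $|j|<\eta/\sigma$. Since $\eta<1$, we have $j\ne0$, and we may take $j>0$.

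For each such $j$, the vector $ja$ is uniform modulo $\mathbb Z^{d-1}$. So the probability that such a pair exists is at most

$$\frac\eta\sigma(2\eta)^{d-1}=\frac{(2\eta)^d}{2\sigma}\le\frac12.\qquad\square$$

**Proof of Theorem 5.** By Lemma 4 it is enough to treat a fixed order, using a teacher that does not depend on it.

The teacher starts with $a$ uniform in $[0,1]^{d-1}$, $b=0$ and $\sigma=1$. While $\sigma\ge n^{-d/4}$, it repeats the following stage.

1. Draw a fresh uniform $v=(v',v_d)\in B$.
2. If $(a,\sigma)$ is good, run a phase with this $v$ in the current chart.
3. Replace $(a,b,\sigma)$ by $(a+\sigma v',\ b+\sigma Hv_d,\ \sigma s/4)$.

The target is $f_0$ for the final center. After the last stage the teacher answers in any valid way.

By (3.4), the new $f_p$ is the old $f_{v+sp/4}$. So at the start of every stage, all $f_p$ with $|p|\le2$ are consistent with the examples given. This is the assumption of a phase. It also shows that all answers agree with the target.

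The scales sum to at most 2, so the center satisfies the bounds of Lemma 11(1). In every stage $a$ is uniform modulo $\mathbb Z^{d-1}$, because its initial value is independent of the vectors $v$. So each stage runs a phase with probability at least $1/2$.

Condition on the earlier stages. By Corollary 10(1), a phase answers at least $d^22^d/3-1\ge d^22^d/4$ queries in expectation. The number of stages is at least

$$\frac{d\log n}{4(12d+2)}\ge\frac{\log n}{52}.$$

Multiplying the three bounds proves the theorem. □

## 3.4 The Lower Bound for the Boolean Cube

On a small grid we represent each real coefficient by several Boolean variables. Duplicating variables to force doubling weights is a familiar device from constructions of threshold functions with large weights (see [H94]). Here the frame must control *every* consistent halfspace.

**Lemma 12.** *Let $m\ge2$ and $0<\gamma\le1$. If $d\ge Cm\log(m/\gamma)$, then for every $n\ge2$ the class $\mathrm{HS}_n^d$ has a chart of dimension $m$ and accuracy $\gamma$.*

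**Proof.** Choose $\ell=O(\log(m/\gamma))$ such that $24(m+1)(\ell+1)2^{-\ell}\le\gamma$. Use variables $x_{ij},x'_{ij},x''_{ij}$ for $0\le i\le m$ and $0\le j\le\ell$, and five more variables $z_1,\ldots,z_5$. Identify a set $A$ of variables with its indicator point, and write $w(A)$ for its weight.

Call the following sets *balanced*, where $j<\ell$ in the last one:

$$\emptyset,\qquad\{x_{ij},x'_{ij}\},\qquad\{x_{ij},x''_{ij}\},\qquad\{x_{ij},x'_{i,j+1},x''_{i,j+1}\}.$$

The frame labels every balanced $A$ by 1 and every $A\cup\{z_a\}$ by 0. It also labels $\{x_{0\ell},z_1,\ldots,z_5\}$ by 1.

Let $f_{w,\theta}$ be consistent with the frame, and put $\varepsilon=\min_a(-w(z_a))$. The examples with $A=\emptyset$ give $-\varepsilon<\theta\le0$. The others then give $|w(A)|<\varepsilon$ for every balanced $A$. It follows that $|w(x_{ij})-2w(x_{i,j+1})|\le3\varepsilon$. By induction on $j$,

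$$|w(x_{ij})-2^{-j}w(x_{i0})|\le3\varepsilon,\qquad|w(x'_{ij})+2^{-j}w(x_{i0})|\le4\varepsilon.\tag{3.5}$$

The last example of the frame gives $w(x_{0\ell})>4\varepsilon$. Hence $W:=w(x_{00})>2^\ell\varepsilon$. We give $f_{w,\theta}$ the coordinates $(p,1)$, where $p_i=w(x_{i0})/W$ for $1\le i\le m$.

Every $p$ occurs. Put $p_0=1$ and take threshold 0. Give weight $2^{-j}p_i$ to $x_{ij}$, weight $-2^{-j}p_i$ to $x'_{ij}$ and $x''_{ij}$, and weight $-2^{-\ell}/5$ to each $z_a$. This halfspace is consistent with the frame and has coordinates $(p,1)$.

Given $u$ and $t$, round the numbers $t/4,-u_1/4,\ldots,-u_m/4$ toward zero to multiples of $2^{-\ell}$. Encode the $i$th number, $0\le i\le m$, in binary, using the variables $x_{ij}$ if it is positive and $x'_{ij}$ if it is negative. Let $A$ be the resulting set. By (3.5),

$$\Big|\frac{w(A)-\theta}W-\frac{t-u^Tp}4\Big|\le6(m+1)(\ell+1)2^{-\ell}(1+|p|)\le\frac\gamma4(1+|p|).$$

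So $A$ with label 1 serves as $e(u,t)$. □

**Proof of Theorem 7.** The teacher runs one phase, and the target is $f_v$.

For the first bound take $s=2^{-12m}$ and $\gamma=s/40$. Lemma 12 allows $m=\Theta(\sqrt d)$, and Corollary 10(1) applies.

For the second bound take $s=1/(140mL)$ and $\gamma=s/40$. Lemma 12 allows $m=\Theta(d/\log L)$, and Corollary 10(2) applies.

If no $m\ge2$ is available, the corresponding bound is trivial for small $c$. □

## 3.5 The Upper Bound

The consistent coefficient vectors of the RCH-oracle form a convex set $K\subset\mathbb R^D$, where $D=d+1$. The *depth* $\mathrm{dep}_K(y)$ is the least fraction of $K$ in a closed halfspace containing $y$. A counterexample to the hypothesis $y$ removes at least this fraction of $K$. Let $L=O(d^2\log(nd))$ bound the length of the oracle's prior.

**Lemma 13.** *Suppose that for every convex $K$ the hypothesis has expected depth at least $\epsilon$. Then the query complexity is at most $1+(L+1)/\epsilon$, even with a warm start.*

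**Proof.** Let $X_t$ be the fraction of the initial cube that remains after $t$ counterexamples. Put $X_t=0$ if the learner finishes before receiving that many. Then $E[X_t]\le(1-\epsilon)^t$.

The target is never eliminated, so $X_t\ge e^{-L}$ whenever $X_t\neq0$. The probability of receiving $t$ counterexamples is thus at most $\min\{1,e^{L-\epsilon t}\}$. Summing over $t\ge1$ gives at most $(L+1)/\epsilon$. □

**Proof of Theorem 6.** A closed halfspace containing $y$ contains at least one of $z$ and $2y-z$, for every $z$. So it contains at least half of $K\cap(2y-K)$. Also

$$\int_K\mathrm{Vol}\big(K\cap(2y-K)\big)\,dy=\int_K\mathrm{Vol}\Big(\frac{z+K}2\Big)\,dz=2^{-D}\mathrm{Vol}(K)^2.$$

A uniform point of $K$ therefore has expected depth at least $2^{-D-1}$. Apply Lemma 13. □

# 4 Learning with Many Random Consistent Hypotheses

We now prove the following two theorems.

**Theorem 14.** *Let $n\ge2$ and $k\ge1$, and let the prior have length at most $L$. Against teachers with a warm start, every $k$-call learner has query complexity at least*

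$$\frac{c}{k^2}\exp\Big(\frac{c\,d}{k\log^2L}\Big).$$

**Theorem 15.** *For all $n\ge2$ and $k\ge1$, some $k$-call learner with the RCH-oracle has query complexity $2^{O(d/k)}d^2\log(nd)$, even against teachers with a warm start.*

Suppose that $\log n$ is polynomial in $d$ and that warm starts are allowed. Then $\lceil d/\log d\rceil$ calls in each trial suffice for polynomially many queries. Every prior of polynomial length needs $\Omega(d/\log^3d)$ calls.

## 4.1 The Lower Bound

We may assume that $d/(k\log^2L)$ exceeds a large constant, since otherwise Theorem 14 is trivial. Lemma 12 gives a chart with

$$m=\Theta(d/\log L),\qquad s=\frac1{140mL},\qquad\gamma=s^2 .$$

By our assumption, $m$ is large and $k\le L\le2^{m/4}$. Put $\alpha=2^{-m/4}$.

The *posterior* of a set of examples is the prior conditioned on consistency with it. When all consistent halfspaces are near, we regard the posterior as a distribution of positions.

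**Lemma 16.** *There is a consistent set of examples that eliminates all far halfspaces and whose posterior $\nu$ gives mass at most $\alpha$ to every ball of radius $s/16$.*

**Proof.** Give all the outer examples, and then run a phase against the one-call learner. Suppose that every posterior in this phase gives mass more than $\alpha$ to some ball of radius $s/16$.

In each trial, the query lies in that ball with probability more than $\alpha$. When it does, either the phase ends or, by Lemma 8(3), the answer eliminates the whole ball. The latter multiplies the prior mass of the consistent halfspaces by at most $1-\alpha$. That mass never falls below $e^{-L}$, so this happens at most $L/\alpha$ times. Therefore

$$E[Q]\le\frac{L/\alpha+1}{\alpha}\le2\cdot2^{3m/4}.$$

This contradicts Corollary 10(2). □

We next find a ball inside which the posterior has small caps. Put

$$q=\frac{\ln(1/\alpha)}{2\ln(96/s)}=\Theta\Big(\frac d{\log^2L}\Big),\qquad\varepsilon=\frac2{mL}.$$

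**Lemma 17.** *There are a point $o\in3B$, a radius $r\in(s/16,3]$ and a consistent set of examples with the following properties. The examples eliminate all far halfspaces. Under their posterior $\nu^*$, the vector $Y=(y(h)-o)/r$ satisfies $|Y|\le1+\varepsilon$ and*

$$\nu^*(|Y|\le1/2)\le2^{-q},\qquad\nu^*(u^TY\ge t)\le2e^{-qt^2/2}$$

*for all unit vectors $u$ and all $0\le t\le1/2$.*

**Proof.** Take $\nu$ from Lemma 16. Among closed balls of radius at least $s/32$, choose one that maximizes its $\nu$-mass divided by the $q$th power of its radius. Call it $B^*$, with center $o$ and radius $r$. We may take $o\in3B$, because projecting the center onto $3B$ loses no position.

The ball $3B$ has ratio $3^{-q}$. An admissible ball of radius at most $s/16$ has ratio at most $\alpha(32/s)^q<3^{-q}$. Thus $s/16<r\le3$. By maximality, for $\lambda\ge1/2$ every ball of radius $\lambda r$ has mass at most $\lambda^q\nu(B^*)$.

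Add all the examples $e(u,u^To+r+5\gamma)$ whose second argument is at most 4. They spare the positions in $B^*$. Every surviving position satisfies $u^T(y-o)\le r+9\gamma$ for all $u$. For the omitted directions this already follows from $|y|\le3$. Since $9\gamma/r\le144s\le\varepsilon$, we get $|Y|\le1+\varepsilon$.

For $\lambda\ge1/2$, the vector $Y$ lies in any given ball of radius $\lambda$ with $\nu^*$-probability at most $\lambda^q$. This gives the first inequality.

For the second, $u^TY\ge t$ implies $|Y-tu|^2\le1+3\varepsilon-t^2$. The probability of this is at most $(1+3\varepsilon-t^2)^{q/2}\le2e^{-qt^2/2}$. □

**Proof of Theorem 14.** The warm start is the set of examples from Lemma 17. Put

$$t_0=\frac1{64\sqrt k},\qquad\beta=2e^{-qt_0^2/2}.$$

Every event $u^TY\ge t_0$ has $\nu^*$-probability at most $\beta$, and so does the event $|Y|\le1/2$.

Consider a trial in which the consistent halfspaces still have $\nu^*$-mass at least $1/2$. Let $Y_1,\ldots,Y_k$ correspond to the results of the calls. Each has $|Y_j|\le1/2$ with probability at most $2\beta$. For a fixed $z$ with $|z|\le2\sqrt k$,

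$$\Pr\big[|z^TY_j|\ge1/8\big]\le4\beta .$$

For each $j$, add up the $k$ vectors in an order that ends with $Y_j$. As long as every new vector has inner product less than $1/8$ in absolute value with the preceding sum, the squared norm grows by at most 4 in each step. So all these partial sums have norm at most $2\sqrt k$. By a union bound, except with probability $6k^2\beta$, the sum $z=\sum_jY_j$ satisfies $|z|\le2\sqrt k$ and

$$z^TY_j=|Y_j|^2+(z-Y_j)^TY_j\ge\frac18\qquad\text{for all }j.$$

In that case $u=z/|z|$ satisfies $u^TY_j\ge4t_0$ for all $j$. The teacher returns $e(u,u^To+2t_0r)$. Its error is at most $4\gamma<t_0r$, so it eliminates all $k$ halfspaces. They are therefore unanimous at its point, and the learner's hypothesis is wrong there too. The example eliminates only halfspaces with $u^TY\ge t_0$, which have $\nu^*$-mass at most $\beta$.

Let $T=\lfloor1/(24k^2\beta)\rfloor$. With probability at least $3/4$ this strategy works for $T$ trials. In these trials it eliminates $\nu^*$-mass at most $T\beta\le1/24$.

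Draw the target from $\nu^*$ in advance. The teacher follows the strategy as long as it works and agrees with the target, and afterwards answers in any valid way. The strategy does not depend on the target, so with probability at least $1/2$ the learner receives $T$ counterexamples. The expected number of queries is at least

$$\max\{1,T/2\}\ge\frac{e^{q/(8192k)}}{192k^2}.\qquad\square$$

## 4.2 The Upper Bound

**Proof of Theorem 15.** The case $k=1$ is Theorem 6, whose proof allows a warm start. For $k\ge2$, put $j=\lfloor k/2\rfloor$. The learner asks the average $Y$ of $2j$ uniform points of $K$.

Write $Y=(Z+Z')/2$, where $Z$ and $Z'$ are independent averages of $j$ points. By Lemma 3, their common density $\phi$ is log-concave. Let $\chi(y)$ be the infimum of $\Pr[Z\in G]$ over closed halfspaces $G$ containing $y$. One of $z$ and $2y-z$ lies in such a $G$, so the density of $Y$ satisfies

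$$g(y)=2^D\int\phi(z)\phi(2y-z)\,dz\le2^{D+1}\|\phi\|_\infty\,\chi(y).$$

By nonnegativity of relative entropy, concavity of $\ln\phi$ and Lemma 3,

$$E\ln g(Y)\ge E\ln\phi(Y)\ge E\ln\phi(Z)\ge\ln\|\phi\|_\infty-D .$$

Hence $E\ln(1/\chi(Y))\le2D+1$. By Markov's inequality, $\chi(Y)\ge e^{-4D-2}$ with probability at least $1/2$.

We now compare $\chi$ with the depth. Let $G=\{z:u^Tz\ge t\}$ contain a fraction $a>0$ of $K$, and let $X$ be uniform in $K$. The function

$$F(t')=-\ln\Pr[u^TX\ge t']$$

is convex and nondecreasing, and $F(u^TX)$ is exponential with mean 1. If the average of $X_1,\ldots,X_j$ lies in $G$, convexity gives $\sum_iF(u^TX_i)\ge j\ln(1/a)$. Since $E\,e^{F(u^TX)/2}=2$, Markov's inequality gives

$$\Pr[Z\in G]\le(2\sqrt a)^j .$$

Thus $\mathrm{dep}_K(Y)\ge\chi(Y)^{2/j}/4$. The expected depth of $Y$ is at least $e^{-(8D+4)/j}/8$, and Lemma 13 completes the proof. □

# 5 Open Problems

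We determined the best one-call query complexity up to a constant factor when $n\ge2^{Cd}$. The following questions remain.

1. On the Boolean cube we prove $2^{\Omega(\sqrt d)}$ for all priors, and $2^{\Omega(d/\log d)}$ for priors of polynomial length. Is the answer $2^{\Omega(d)}$ for every prior?
2. Our priors and orders are on halfspaces. Can a prior on a larger class of Boolean functions learn $\mathrm{HS}_n^d$ with one call in each trial and polynomially many queries?
3. Theorem 14 uses a warm start and a bound on the length. Can either assumption be removed, and can the factor $\log^2L$ be removed from the exponent?
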